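# The Exact Minimax Risk of Frequency Recovery in Diffusion Models for Lipschitz Perturbations of Power-Law Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for frequency recovery in diffusion models balance a statistical error against the spectral energy above a cutoff, and they have no matching lower bound when the cutoff grows. We determine the optimal error, including its constant. We assume that the data have a bounded, $H$-Lipschitz log-density relative to a Gaussian field with known spectrum $\lambda_j\asymp j^{-a}$, $a>0$. From $n$ samples, the minimax KL risk for the lowest $k\gtrsim\log n/\log\log n$ modes is $(1+o(1))H^2/(2E_n(k))$, uniformly in the ambient dimension. Here $E_n(k)$ is the value of an explicit problem that allocates $\log n$ units of entropy among the frequencies. For the natural-image scaling $\lambda_j\sim1/j$ and $k\gg\log n$, the risk is asymptotic to $\frac74\zeta(3)H^2/\log^2n$. An overparameterized random-feature network, trained by denoising score matching with weight decay and sampled in continuous time, attains this risk. Its training problem is a ridge regression. For $\beta$-Hölder density ratios with $a>1-1/\beta$ and $k\gtrsim\log n$, we also find the minimax rate up to a factor $\log\log n$.

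## 1 Introduction

Diffusion models are trained on signals whose variance decays with frequency. They are nearly minimax optimal in fixed dimension (Oko et al., 2023), but an image has far more modes than the logarithm of any available sample size. In that regime the spectrum, and not the number of pixels, should determine what can be learned.

Anonymous (2027) proposed studying this question one frequency cutoff at a time. For a $\beta$-Hölder density relative to a white Gaussian, that paper bounds the KL error on $k$ retained modes by roughly $n^{-2\beta/(2\beta+k)}$ plus remainders governed by the discarded energy. Under polynomial decay it suggests retaining about $\log n/\log\log n$ modes.

That analysis leaves the optimal error undetermined. Its constants grow faster than exponentially in $k$, and its lower bound does not address the remainders. Moreover, a density bounded below relative to white noise has variance bounded below in every mode, so the spectrum cannot decay uniformly in the resolution. We keep the same type of regularity and place the decay in the Gaussian reference. We then ask:

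*What is the smallest achievable error at each cutoff, and does score matching achieve it?*

For bounded Lipschitz log-density ratios, known power-law spectra and $k\gtrsim\log n/\log\log n$, the answer is governed by

$$E_n(k)=\min_{N_j\ge0}\Big\{\sum_{j\le k}\frac{N_j(N_j+1)}{\lambda_j}:\ \sum_{j\le k}\mathsf h(N_j)\ge\log n\Big\},\tag{1.1}$$

where $\mathsf h(N)=(N+1)\log(N+1)-N\log N$. Under these assumptions we prove the following.

- **Score approximation (Theorem 4.2).** The minimizer of (1.1) prescribes a variance for the first-layer weights at each frequency. The resulting features approximate a bounded Lipschitz function with leading squared error equal to its gradient energy divided by $E_n(k)$.
- **Score estimation and distribution recovery (Theorem 5.1).** Score matching with weight decay gives KL error at most $(1+o(1))H^2/(2E_n(k))$ at every width $M\ge n$. There is no remainder and no dependence on the ambient dimension.
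- **Exact optimality (Theorem 5.2 and Corollary 5.3).** No estimator has a smaller constant. When $\lambda_j\sim j^{-a}$, one network trained on all modes is optimal at every cutoff $k\gg\log n$.

## 2 Related Work

**Frequency structure in diffusion models.** Our question comes from Anonymous (2027). Wang & Pehlevan (2025) analyze spectral bias for linear denoisers. Under power-law spectra, Karimian et al. (2026) count the directions a truncated sampler must retain, and Hunt et al. (2026) study generalization transitions for local denoisers. George & Macris (2026) compute learning curves for random-feature scores on manifold data. Miyatake (2026) obtains classical fixed-dimensional rates with Fourier score models.

**Estimation with infinitely many variables.** Exact minimax constants over Sobolev ellipsoids go back to Pinsker (1980). Mas (2012) proves slow pointwise rates for functional regression. Adcock et al. (2024) study Lipschitz maps under Gaussian measures through Sobolev norms and Hermite expansions. Adcock et al. (2025) give minimax bounds for operator learning that are essentially sharp for exponential spectra. We know of no earlier exact constant for a Lipschitz class under a power-law Gaussian measure. Counting Hermite polynomials gives a strictly larger constant (Section 5.2).

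**Tools.** We use random Fourier features (Rahimi & Recht, 2007), the diagonalization of the Gaussian kernel (Zhu et al., 1998), martingale identities for denoisers as in Benton et al. (2024), and an information inequality as in Russo & Zou (2016). The function $\mathsf h$ is the entropy of a thermal oscillator (Holevo et al., 1999). Entropies of kernel operators are studied by Bach (2023).

## 3 Diffusion Process, Data Model, and Score Network

### 3.1 Forward and Backward Processes

We work in a real orthonormal Fourier basis, with forward process $X_t=X_0+W_t$ for a standard Brownian motion $W$. A rescaling and a time change turn it into the usual Ornstein–Uhlenbeck process and preserve the denoising loss

$$\widehat{\mathcal L}(s)=\frac1n\sum_{i=1}^n\int_{t_0}^T\mathbb E_Z\big\|s(X^{(i)}+\sqrt tZ,t)+Z/\sqrt t\big\|^2dt,\qquad Z\sim\mathsf N(0,I).$$

For a fitted score $\widehat s$, let $\widehat P$ be the law at time $T$ of

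$$d\widehat X_u=\widehat s(\widehat X_u,T-u)\,du+d\overline W_u,\qquad\widehat X_0\sim\mathsf N(0,\Sigma+TI).$$

### 3.2 Data Distribution and Frequency Allocation

**Assumption 3.1 (Power-law spectrum).** The sequence $\lambda_1\ge\lambda_2\ge\cdots$ is known and satisfies $C_\lambda^{-1}j^{-a}\le\lambda_j\le C_\lambda j^{-a}$ for some $a>0$.

**Assumption 3.2 (Regularity).** The data law $P$ on $\mathbb R^d$ has density $f=e^V$ relative to $\mathsf N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$. For fixed $B,H>0$, we have $|V|\le B$, and $V$ is $H$-Lipschitz in the Euclidean norm.

Up to the choice of constants, this is the case $\beta=1$ of the assumption in Anonymous (2027), with a colored reference. An inverse-square power spectrum in two spatial dimensions corresponds to $a=1$.

Let $P^{(k)}$ be the law of the first $k$ modes. It satisfies Assumption 3.2 relative to $\gamma=\mathsf N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Define

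$$\mathfrak R_n(k)=\inf_{\widehat Q}\sup_P\mathbb E\,\mathrm{KL}(P^{(k)}\|\widehat Q),$$

where $\widehat Q$ ranges over all estimators based on $n$ full observations.

Put $\ell=\log n$ and fix $c_0>0$. We call $k$ *admissible* if $c_0\ell/\log\ell\le k\le d$. Constants and $o(1)$ terms may depend on $a,C_\lambda,c_0,B,H$. They do not depend on $k$, $d$, $P$ or the network width.

The problem (1.1) has an explicit solution. Choose $\eta>0$ and $y_j>0$ so that

$$2y_j\tanh y_j=\frac{\eta}{\lambda_j},\qquad N_j=\frac1{e^{2y_j}-1},\qquad\sum_{j\le k}\mathsf h(N_j)=\ell.\tag{3.1}$$

Appendix A shows that these $N_j$ are optimal. Write

$$v_j=\frac{N_j(N_j+1)}{\lambda_j},\qquad E=E_n(k)=\sum_jv_j,\qquad\nu=2\eta E=\sum_j\frac{2y_j}{\sinh2y_j}.$$

Each summand of $\nu$ lies in $(0,1)$, so $\nu$ is a soft count of active modes.

### 3.3 Network Architecture

Draw $w_1,\dots,w_M$ independently from $\mathsf N(0,\operatorname{diag}(v_j))$, and set

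$$\varphi(x)=M^{-1/2}\big(\cos\langle w_i,x\rangle,\ \sin\langle w_i,x\rangle\big)_{i\le M}.$$

Take $t_0=E^{-2}$ and $T=E^2$. Split $[t_0,T]$ into $O(E^2\log E)$ intervals, each with endpoint ratio at most $1+E^{-2}$. On an interval $I$, the network on $\mathbb R^k$ is

$$s(x,t)=-(\Sigma+tI_k)^{-1}x+\Theta_I\,\varphi(R_tx),\qquad R_t=(I_k+t\Sigma^{-1})^{-1/2}.$$

Only the first $k_*=\min\{k,\lceil E^{2/a}\rceil\}$ rows of $\Theta_I$ are trained, and the rest are zero. For $t<t_0$ we keep only the linear term. Using the first $k$ modes of the data, $\widehat s$ minimizes

$$\widehat{\mathcal L}(s)+\mu\sum_I|I|\,\|\Theta_I\|_F^2,\qquad\mu=e^{\sqrt\ell}/n.\tag{3.2}$$

This consists of polylogarithmically many ridge regressions. It uses neither $B$ nor $H$.

## 4 Wide Networks Approximate Scores with the Sharp Constant

Let $\mathsf K$ be the integral operator on $L^2(\gamma)$ with the infinite-width kernel

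$$\kappa(x,x')=\exp\Big(-\frac12\sum_jv_j(x_j-x_j')^2\Big).$$

Define

$$\mathsf L=-\Delta+\langle\Sigma^{-1}x,\nabla\rangle,\qquad U(x)=\sum_jv_j\Big(\frac{x_j^2}{\lambda_j}-1\Big),\qquad\mathsf A=\mathsf L+U.$$

Operators act coordinatewise on vector fields. We write $\|\cdot\|_\gamma$ and $\|\cdot\|_f$ for the norms of $L^2(\gamma)$ and $L^2(f\gamma)$, and measure Jacobians in Frobenius norm.

**Proposition 4.1 (Spectrum of the kernel).** Under Assumption 3.1, for admissible $k$ and large $n$:

1. $\mathsf K=n^{-1}\exp\{\eta(E-\mathsf A)\}$.
2. The eigenvalues of $\mathsf K$ are $\prod_j(1-e^{-2y_j})e^{-2y_jm_j}$, for $m\in\mathbb N_0^k$.
3. For every integer $D\ge1$, $\|(\mathsf A/E)^D\mathbf 1\|_\gamma\le C_D\nu^{-D/2}$.

**Theorem 4.2 (Approximation).** In the same setting, fix $\delta\in(0,1/4)$. There is a linear operator $\mathsf S$ on $L^2(\gamma)$ with norm at most $C_\delta$ such that

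$$\langle\mathsf SF,\mathsf K^{-1}\mathsf SF\rangle_\gamma\le C_\delta\,ne^{-\delta\nu/2}\|F\|_\gamma^2.\tag{4.1}$$

Moreover, let $f$ be any smooth density relative to $\gamma$ with $|\log f|\le B$ and $\|\nabla\log f\|\le H$. Every bounded Lipschitz vector field $F$ with $\|\nabla F\|_F\le\Lambda$ almost everywhere satisfies

$$\|F-\mathsf SF\|_f\le\frac{1+C\delta}{\sqrt E}\|\nabla F\|_f+\frac{C_\delta\Lambda}{\sqrt{E\nu}}+\frac{C_\delta\|F\|_\infty}{E^2}.\tag{4.2}$$

The proofs are in Appendices A and B.

**Why these variances.** The logarithm of a Gaussian kernel is a sum of oscillators, one for each mode. Condition (3.1) gives every second derivative in that sum the same coefficient $\eta$. The kernel therefore orders functions by Euclidean gradient energy, up to the potential $U$. This potential has size $E/\sqrt\nu\ll E$ at typical points. The eigenvalue $1/n$, which separates learnable from unlearnable components, sits exactly at $\mathsf A=E$.

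## 5 Score Estimation and Exact Distribution Recovery

### 5.1 Upper Bound

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold, $k$ is admissible, and $M\ge n$. Let $p_t$ be the density of the forward process started from $P^{(k)}$. The minimizer of (3.2) satisfies

$$\mathbb E\int_0^T\|\widehat s(\cdot,t)-\nabla\log p_t\|_{L^2(p_t)}^2dt\le(1+o(1))\frac{H^2}{E_n(k)},$$

$$\mathbb E\,\mathrm{KL}(P^{(k)}\|\widehat P)\le(1+o(1))\frac{H^2}{2E_n(k)}.$$

The expectations are over the data and the first-layer weights.

Appendix C contains the proof. The non-Gaussian part of the score has total gradient energy at most $H^2$ over all noise levels, so Theorem 4.2 can be integrated in time without loss.

### 5.2 Lower Bound and Explicit Constants

**Theorem 5.2 (Exact minimax risk).** Under Assumptions 3.1 and 3.2, uniformly over admissible $k$,

$$\mathfrak R_n(k)=(1+o(1))\frac{H^2}{2E_n(k)}.$$

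The lower bound is proved in Appendix D. Its prior is built from the Gaussian field whose covariance is the network's own kernel.

For $u>0$, let $N(u)$ solve $\log(1+1/N)=u(2N+1)$.

**Corollary 5.3.** Suppose also that $j^a\lambda_j\to1$ and $k/\log n\to z\in(0,\infty]$. Let $\sigma$ solve $\int_0^z\mathsf h(N(\sigma x^a))\,dx=1$. Then

$$\mathfrak R_n(k)\sim\frac{H^2}{2e_a(z)(\log n)^{a+1}},\qquad e_a(z)=\int_0^zx^aN(\sigma x^a)\{N(\sigma x^a)+1\}\,dx.$$

For $z=\infty$, this becomes

$$\mathfrak R_n(k)\sim\frac{(a+1)I_a^a}{2}\,\frac{H^2}{(\log n)^{a+1}},\qquad I_a=\int_0^\infty(2y\tanh y)^{1/a}\frac{y\,dy}{\sinh^2y}.$$

In particular, for $a=1$ and $z=\infty$,

$$\boxed{\ \mathfrak R_n(k)\sim\frac{7\zeta(3)}4\,\frac{H^2}{\log^2n}.\ }$$

The marginals of the one network trained on all $d$ modes attain the minimax constant along every cutoff sequence with $z=\infty$.

**Discarded energy does not set the rate.** For $a>1$, the energy above $\log n$ modes has order $(\log n)^{1-a}$. This exceeds the risk by a factor $\log^2n$. For $a\le1$ that energy diverges with the resolution, while the risk tends to zero uniformly in $d$.

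**How many modes must be modeled.** The marginal risk reaches its final order at $k\asymp\log n$. Recovering the full law requires modeling more modes than this. If an estimator leaves mode $k+1$ at its reference law, then taking $V$ to be a clipped multiple of $x_{k+1}$ costs it $(1+o(1))H^2\lambda_{k+1}/2$ as $k\to\infty$. A rate-optimal truncation must therefore retain at least order $(\log n)^{1+1/a}$ modes, if that many exist.

**Comparison with Hermite truncation.** For $\lambda_j=1/j$, Hermite polynomials of a given energy are indexed by integer partitions. Keeping about $n$ of them and applying the Hardy–Ramanujan formula leads to the constant $\pi^2/3\approx3.29$. The true constant is $7\zeta(3)/4\approx2.10$. The Hermite count corresponds to replacing $N_j(N_j+1)$ by $N_j$ in (1.1).

### 5.3 Regression and Other Smoothness Levels

**Corollary 5.4.** Under Assumption 3.1, let $k$ be admissible. Observe $n$ pairs $(X,F(X)+\xi)$, where $X\sim\gamma$ and $\xi\sim\mathsf N(0,1)$ are independent. Over scalar $H$-Lipschitz functions with $|F|\le B$, the minimax squared $L^2(\gamma)$ risk is $(1+o(1))H^2/E_n(k)$.

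As in Anonymous (2027), the Hölder norm $\|\cdot\|_{\mathcal H^\beta}$ controls the derivatives through order $\lceil\beta\rceil-1$ and the Hölder seminorm of the last one, all in operator norm.

**Proposition 5.5.** Keep Assumption 3.1, and replace Assumption 3.2 by $f\ge c_f$ and $\|f\|_{\mathcal H^\beta}\le H_\beta$, where $0<c_f<1<H_\beta$. If $a>1-1/\beta$ and $k\ge c_0\log n$, then

$$\frac{(\log n)^{-(a\beta+\beta\wedge1)}}{\log\log n}\lesssim\mathfrak R_n(k)\lesssim(\log n)^{-(a\beta+\beta\wedge1)},$$

with constants independent of $k$ and $d$.

Thus smoothness beyond $\beta=1$ continues to improve the exponent. This upper bound uses a series estimator, and we do not claim it for (3.2). Appendix E proves Corollaries 5.3 and 5.4 and Proposition 5.5.

## 6 Conclusion

For bounded Lipschitz perturbations of a power-law Gaussian field, one allocation problem determines the minimax risk at every admissible cutoff. It also determines an asymptotically least favorable prior and an optimal initialization for a score network.

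The results are asymptotic and assume a known spectrum and a continuous-time sampler. The network has a fixed cosine layer in place of the trained ReLU branches of Anonymous (2027). We do not obtain exact constants for $\beta\ne1$, for smaller cutoffs, or for exponential spectra.

## A Proof of Proposition 4.1

**Step 1: solve the allocation problem.** If $N=(e^{2y}-1)^{-1}$, then

$$2N+1=\coth y,\quad N(N+1)=\frac1{4\sinh^2y},\quad\mathsf h'(N)=2y,\quad\mathsf h(N)=y\coth y-\log(2\sinh y).$$

As $\eta$ increases, $\sum_j\mathsf h(N_j)$ decreases continuously from $\infty$ to $0$. Hence (3.1) has a unique solution. Each $N_j$ maximizes the concave function $\mathsf h(N)-\eta N(N+1)/\lambda_j$. So every nonnegative sequence $N'$ satisfies

$$\sum_j\frac{N_j'(N_j'+1)}{\lambda_j}\ge E+\frac{2E}{\nu}\Big(\sum_j\mathsf h(N_j')-\ell\Big).\tag{A.1}$$

This proves optimality.

**Step 2: bound the parameters.** We claim that

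$$\frac{c\ell}{\log\ell}\le\nu\le C\ell,\qquad c\nu\le E\le\ell^C,\qquad\max_jv_j\le\frac E\nu,\qquad\sum_j\frac{y_j^2}{\sinh^2y_j}\le C\ell^{3/2}.\tag{A.2}$$

Let $m=\lceil c_0\ell/\log\ell\rceil$. Since $\mathsf h(N)\ge\log N$, the choice $N_j'=n^{1/m}\mathbb 1\{j\le m\}$ is feasible. This gives $E\le\ell^C$.

Put $\nu_j=2y_j/\sinh2y_j=2\eta v_j$. Since $\nu_j\le1$, we get $v_j\le E/\nu$. Comparing limits as $y\to0$ and $y\to\infty$ shows that

$$c\nu_j\le\mathsf h(N_j)\le C\nu_j\log(2+N_j).$$

Summing and using $N_j\le\lambda_jE$ gives both bounds on $\nu$.

Next, $y_j\ge\eta/(2\lambda_j)$, so $\sum_je^{-y_j/2}\le C\eta^{-1/a}$. Thus $\nu\le C\eta^{-1/a}$. It follows that $\eta\le C$ and $E=\nu/(2\eta)\ge c\nu$.

Finally, $y_j^2/\sinh^2y_j\le(1+y_j)\nu_j$. The modes with $y_j\le\sqrt\ell$ contribute at most $C\ell^{3/2}$. The others contribute at most $Ce^{-\sqrt\ell/2}\eta^{-1/a}=o(1)$, because $1/\eta\le\ell^C$.

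**Step 3: identify the kernel.** Fix one mode and drop its index. Put

$$\xi=x/\sqrt\lambda,\qquad u=\eta/\lambda,\qquad\omega=\tfrac12\coth y,\qquad w=\lambda v=\omega^2-\tfrac14.$$

Then $\omega u=y$. Multiplication by $\psi(\xi)=(2\pi)^{-1/4}e^{-\xi^2/4}$ maps the Gaussian $L^2$ space unitarily to $L^2(d\xi)$. It turns $\lambda\mathsf L$ into $-\partial^2+\xi^2/4-1/2$, and the kernel into $\psi(\xi)\psi(\xi')e^{-w(\xi-\xi')^2/2}$.

The oscillator $\mathsf O=-\partial^2+\omega^2\xi^2$ has eigenvalues $\omega(2m+1)$. By Mehler's formula, $e^{-u\mathsf O}$ has kernel

$$\sqrt{\frac{\omega}{2\pi\sinh2\omega u}}\exp\Big\{-\frac\omega2\tanh(\omega u)(\xi^2+\xi'^2)-\frac{\omega(\xi-\xi')^2}{2\sinh2\omega u}\Big\}.$$

Here $\omega\tanh y=1/2$ and $\omega/\sinh2y=w$. The one-mode kernel operator is therefore $2\sinh y\cdot e^{-u\mathsf O}$. Taking tensor products proves part 2.

We also have $u\mathsf O=\eta(\mathsf L+U)+u(w+\frac12)$ and $u(2w+\frac12)=y\coth y$. So the negative logarithm of the one-mode operator is $\eta(\mathsf L+U)+\mathsf h(N)-\eta v$. Summing over modes proves part 1.

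**Step 4: find the spectral law of the constant function.** Integrating Mehler's kernel at a general time against $\psi\otimes\psi$ shows that the squared coefficients of $\psi$ in the eigenbasis of $\mathsf O$ have generating function

$$\mathbb Ez^m=\sqrt{\frac{2\omega}{(\omega+\frac12)^2-z^2(\omega-\frac12)^2}}=\sqrt{\frac{1-e^{-4y}}{1-e^{-4y}z^2}}.$$

Since $\langle\mathbf 1,\mathsf A\mathbf 1\rangle_\gamma=0$, the spectral measure of $\eta\mathsf A$ at $\mathbf 1$ is the law of $Y=\sum_j2y_j(m_j-\mathbb Em_j)$, with independent $m_j$ of this form. For $|\vartheta|\le1/4$,

$$\log\mathbb Ee^{\vartheta Y}=\sum_j\sum_{l\ge1}\frac{e^{-4y_jl}}{2l}\big(e^{4y_jl\vartheta}-1-4y_jl\vartheta\big)\le\vartheta^2\sum_j\frac{y_j^2}{\sinh^2(3y_j/2)}\le C\vartheta^2\nu.$$

Taking $\vartheta=\pm\nu^{-1/2}$ gives $\mathbb EY^{2D}\le C_D\nu^D$. Since $\mathsf A/E=2\eta\mathsf A/\nu$, part 3 follows. ∎

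## B Proof of Theorem 4.2

**Step 1: choose a spectral filter.** By (A.2), there is a fixed $D\ge1$ with $\nu^{-D/2}\le E^{-2}$. Take a continuous $\chi:[0,1]\to[0,1]$ such that $\chi(e^{-r})=0$ for $r\le1-2\delta$ and $\chi(e^{-r})=1$ for $r\ge1-\delta$.

Approximate $\chi(z)/(1-z)^D$ within $\delta$ on $[0,1]$ by a polynomial, and multiply that polynomial by $(1-z)^D$. The result $p(z)=\sum_lc_lz^l$ does not depend on $n$. It satisfies $\sum_lc_l=0$ and

$$\begin{aligned}|1-p(e^{-r})|&\le\delta&&(r\ge1-\delta),\\|p(e^{-r})|&\le(1+C\delta)\sqrt r&&(r\ge0),\\|p(e^{-r})|&\le C_\delta|r|^D&&(r\ge-1).\end{aligned}\tag{B.1}$$

Since $U\ge-E$, we have $\mathsf A\ge-E$. Hence the operators

$$\mathsf Q=p(e^{-\mathsf A/E}),\qquad\mathsf S=\mathbb 1\{\mathsf A\le(1-\delta)E\}(1-\mathsf Q)$$

have norm at most $C_\delta$. On the range of $\mathsf S$, Proposition 4.1 gives $\mathsf K\ge n^{-1}e^{\delta\nu/2}$. This proves (4.1).

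By the first line of (B.1), $\|F-\mathsf SF-\mathsf QF\|_\gamma\le2\delta\|\mathsf QF\|_\gamma$. Since $e^{-B}\le f\le e^B$,

$$\|F-\mathsf SF\|_f\le(1+2\delta e^B)\|\mathsf QF\|_f.\tag{B.2}$$

**Step 2: apply the Feynman–Kac formula.** Let $d\Xi_r=-\Sigma^{-1}\Xi_r\,dr+\sqrt2\,dW_r$, and put $\mathcal W_l=\exp(-\int_0^{l/E}U(\Xi_r)dr)$. Then

$$\mathsf QF(x)=F(x)\,\mathsf Q\mathbf 1(x)+\sum_lc_l\,\mathbb E_x\big[\mathcal W_l\{F(\Xi_{l/E})-F(x)\}\big].\tag{B.3}$$

By the third line of (B.1) and Proposition 4.1(3), the first term has norm at most $C_\delta\|F\|_\infty E^{-2}$.

**Step 3: remove the potential.** Start $\Xi$ from $\gamma$. By (A.2), $\|U\|_{L^4}\le C(\sum_jv_j^2)^{1/2}\le CE/\sqrt\nu$. Together with $U\ge-E$, this gives

$$\|\mathcal W_l-1\|_{L^4}\le C_\delta\nu^{-1/2}.$$

The midpoint $\bar x=(\Xi_r+\Xi_0)/2$ and the half-difference $\Delta=(\Xi_r-\Xi_0)/2$ are independent Gaussians, and $\operatorname{Cov}\Delta\preceq(r/2)I$. Given $\bar x$, the field $F(\bar x+\Delta)-F(\bar x-\Delta)$ is odd in $\Delta$, so it has mean zero. The Gaussian Poincaré inequality bounds its second moment by $2r\Lambda^2$. Gaussian concentration of its norm then gives

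$$\|F(\Xi_r)-F(\Xi_0)\|_{L^4}\le C\Lambda\sqrt r.$$

By Hölder's inequality, replacing every $\mathcal W_l$ in the sum in (B.3) by $1$ costs at most $C_\delta\Lambda/\sqrt{E\nu}$.

**Step 4: change the reference measure.** Let $\Xi^f$ have the additional drift $\nabla\log f$, with the same starting point and Brownian motion. Then $\|\Xi_r^f-\Xi_r\|\le Hr$. Replacing $\Xi$ by $\Xi^f$ therefore costs at most $C_\delta\Lambda/E\le C_\delta\Lambda/\sqrt{E\nu}$.

Since $\sum_lc_l=0$, the sum in (B.3) has now become $p(e^{-\mathsf L_f/E})F$, where $\mathsf L_f=\mathsf L-\langle\nabla\log f,\nabla\rangle$. This operator is nonnegative and self-adjoint on $L^2(f\gamma)$, with quadratic form $\|\nabla F\|_f^2$. The second line of (B.1) yields

$$\|p(e^{-\mathsf L_f/E})F\|_f\le(1+C\delta)E^{-1/2}\|\nabla F\|_f.$$

Combining Steps 2–4 with (B.2) proves (4.2). ∎

## C Proof of Theorem 5.1

In this appendix, $f=e^V$ denotes the density of $P^{(k)}$ relative to $\gamma$.

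**Step 1: express the score.** For $X'\sim\gamma$, let

$$\mathsf M_tu(y)=\mathbb E\,u\big(R_ty+(I-R_t^2)^{1/2}X'\big).$$

Gaussian conditioning shows that $Y_t=R_tX_t$ has density $f_t=\mathsf M_tf$ relative to $\gamma$. Put

$$b_t=\mathsf M_t(f\nabla V)/f_t,\qquad F_t=R_t^2b_t.$$

Then $b_t(Y_t)=\mathbb E[\nabla V(X_0)\mid X_t]$, so $\|b_t\|\le H$. Also $\nabla\log f_t=R_tb_t$, so $f_t$ meets the conditions of Theorem 4.2. The score is

$$\nabla\log p_t(x)=-(\Sigma+tI)^{-1}x+F_t(R_tx).$$

**Step 2: bound the gradient energy.** Let $J_t=\nabla^2\log f_t$. The Jacobian of $x\mapsto b_t(R_tx)$ is $R_t^{-1}J_tR_t$. Since $J_t$ is symmetric and $R_t\preceq I$,

$$\|\nabla F_t\|_F=\|R_tJ_t\|_F=\|J_tR_t\|_F\le\|R_t^{-1}J_tR_t\|_F.$$

In reverse time, $b_t(Y_t)$ is a martingale bounded by $H$, and $X_t$ has unit diffusion coefficient. Itô's isometry therefore gives

$$\int_{t_0}^T\|\nabla F_t\|_{f_t}^2dt\le H^2.\tag{C.1}$$

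We need two cruder bounds as well. Gaussian integration by parts and Bessel's inequality give $\|\nabla_x[\mathsf M_tu(R_tx)]\|_F\le\|u\|_\infty/\sqrt t$. By the quotient rule,

$$\|\nabla F_t\|_F\le C/\sqrt t.\tag{C.2}$$

On Hermite polynomials, $\mathsf M_t$ has eigenvalues $\exp\{-\frac12\sum_j\alpha_j\log(1+t/\lambda_j)\}$. If $t\le t'\le(1+\varepsilon)t$, the exponent grows by a factor at most $1+\varepsilon$. Thus $\|\mathsf M_t-\mathsf M_{t'}\|\le\varepsilon$, and likewise $\|R_t^2-R_{t'}^2\|\le\varepsilon$. For $t,t'$ in the same interval, it follows that

$$\|F_t-F_{t'}\|_\gamma\le CE^{-2}.\tag{C.3}$$

**Step 3: construct a comparator.** Let $F_t^\circ$ keep the first $k_*$ coordinates of $F_t$. Since $\int_0^\infty(1+t/\lambda)^{-2}dt=\lambda$, the other coordinates have integrated squared norm at most $H^2\lambda_{k_*+1}\le CE^{-2}$ when $k_*<k$. Times below $t_0$ contribute at most $H^2E^{-2}$.

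Fix $\delta$, choose $t_I\in I$, and set $G_I=\mathsf SF_{t_I}^\circ$. Apply (4.2) at each $t$. Then (C.1)–(C.3) and Minkowski's inequality give

$$\Big(\sum_I\int_I\|F_t^\circ-G_I\|_{f_t}^2dt\Big)^{1/2}\le\frac{(1+C\delta)H}{\sqrt E}+C_\delta\sqrt{\frac{\log E}{E\nu}}+\frac{C_\delta}E.\tag{C.4}$$

By (A.2), the last two terms are $o(E^{-1/2})$.

Write $\mathsf K=\Phi\Phi^*$, where $\Phi\theta(x)=\mathbb E_w[\theta(w)\cdot(\cos\langle w,x\rangle,\sin\langle w,x\rangle)]$. The function $\theta_I=\Phi^*\mathsf K^{-1}G_I$ satisfies $\Phi\theta_I=G_I$. By (4.1),

$$\mathbb E_w\|\theta_I(w)\|^2\le\Gamma:=C_\delta ne^{-\delta\nu/2}.$$

Let $\bar\Theta_I$ have blocks $\theta_I(w_i)/\sqrt M$. Then $\mathbb E\|\bar\Theta_I\|_F^2\le\Gamma$. At every $x$, the vector $\bar\Theta_I\varphi(x)$ has mean $G_I(x)$ and total variance at most $\Gamma/M$.

**Step 4: bound the estimation error.** We use Corollary 13.10 of Shalev-Shwartz & Ben-David (2014). Suppose a loss is nonnegative and convex with $b$-Lipschitz gradient, and $\mu\ge2b/n$. Then the minimizer of the empirical risk plus $\mu\|\Theta\|^2$ has population risk

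$$\mathbb E\,L(\widehat\Theta)\le\Big(1+\frac{48b}{\mu n}\Big)\big(L(\Theta)+\mu\|\Theta\|^2\big)\quad\text{for every }\Theta.\tag{C.5}$$

Condition on the first layer. The objective (3.2) separates over intervals. On $I$, the loss of one observation is, up to terms not involving $\Theta$,

$$\frac1{|I|}\int_I\mathbb E_Z\|\Theta\varphi(Y_t)-\xi_t\|^2dt,\qquad\xi_t=\big[(\Sigma+tI_k)^{-1}X_t-Z/\sqrt t\big]_{\le k_*}.$$

Since $\|\varphi\|=1$, we may take $b=2$. We have $\mathbb E[\xi_t\mid X_t]=F_t^\circ(Y_t)$ and $\mathbb E\|\xi_t\|^2\le Ck_*/t$. The population risk is thus the averaged squared error against $F_t^\circ$, plus a constant of size at most $Ck_*/t_0$.

Apply (C.5) with $\bar\Theta_I$, multiply by $|I|$, sum over $I$, and average over the first layer. The expected integrated score error is at most

$$(1+C\delta+o(1))\frac{H^2}E+CT\Gamma\Big(\mu+\frac1M\Big)+\frac{Ck_*T}{t_0\mu n}+\frac C{E^2}.$$

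The second term is at most $C_\delta\ell^Ce^{\sqrt\ell-\delta\nu/2}$, and the third is at most $\ell^Ce^{-\sqrt\ell}$. Both are $o(1/E)$. The estimator does not depend on $\delta$, so letting $\delta\downarrow0$ proves the score bound.

**Step 5: pass to the generated law.** The true and fitted backward drifts are bounded perturbations of the same linear drift. Girsanov's theorem and data processing bound the KL error by $\mathrm{KL}(f_T\gamma\|\gamma)$ plus half the integrated score error. By the Gaussian log-Sobolev inequality,

$$\mathrm{KL}(f_T\gamma\|\gamma)\le\tfrac12\lambda_1\|R_T\|^2H^2\le CE^{-2}.$$

This proves the KL bound. ∎

## D Proof of Theorem 5.2

Theorem 5.1 gives the upper bound. The lower bound uses the following lemma.

**Lemma D.1.** Let $g$ be a centered Gaussian element of $L^2(\gamma)$ whose covariance has trace one. Let $\pi$ be the sum of its eigenvalues above $\theta>0$, and assume $\pi+2n\theta<1$. Suppose $f=1+\epsilon u$ is a density determined by $g$, with $\|\epsilon u\|_\infty\le r<1$ and $\mathbb E\|u-g\|_\gamma^2\le\Delta^2$. Every estimator based on $n$ samples from $f\gamma$ has Bayes KL risk at least

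$$\frac{\epsilon^2}{2(1+r)}\Big(\sqrt{1-\pi-2n\theta}-\Delta\Big)_+^2.$$

*Proof.* The mutual information between $g$ and the sample $\mathcal D$ is at most $n\,\mathbb E\,\mathrm{KL}(f\gamma\|\gamma)\le n$.

Let $g'$ be the component of $g$ on eigenvalues at most $\theta$, and let $\bar g'$ be its posterior mean. For every $\phi\in L^2(\gamma)$, the Donsker–Varadhan inequality gives

$$\langle\bar g',\phi\rangle_\gamma\le\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+\theta\|\phi\|_\gamma^2/2.$$

Taking $\phi=\bar g'/\theta$ and averaging gives $\mathbb E\|\bar g'\|_\gamma^2\le2n\theta$. The remaining component of $g$ has second moment $\pi$. Therefore

$$\mathbb E\|g-\mathbb E[g\mid\mathcal D]\|_\gamma^2\ge1-\pi-2n\theta.\tag{D.1}$$

The Bayes estimator under KL loss is the posterior mean $\bar f=1+\epsilon\bar u$. Both $f$ and $\bar f$ are at most $1+r$, so its loss is at least $\epsilon^2\|u-\bar u\|_\gamma^2/(2+2r)$. The triangle inequality and (D.1) finish the proof. ∎

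**Step 1: choose the Gaussian field.** Let $n'=n\exp(\ell^{0.9})$. In this proof, $E,\nu,v_j,y_j$ and $\mathsf K$ are computed at $n'$. The bounds (A.2) still hold. By monotonicity and (A.1),

$$E\ge E_n(k)\ge E(1-2\ell^{0.9}/\nu),$$

so $E\sim E_n(k)$.

Let $g$ be the smooth stationary Gaussian field on $\mathbb R^k$ with covariance $\kappa$. By Proposition 4.1(2), the eigenvalues of $\mathsf K$ are the probabilities of a product of geometric laws. Under this product law, the negative log-probability has mean $\log n'$ and variance $\sum_jy_j^2/\sinh^2y_j\le C\ell^{3/2}$.

Set $\theta=n^{-1}\exp(-\ell^{0.9}/2)$. Chebyshev's inequality gives $\pi\le C\ell^{-0.3}$. Thus $\pi+2n\theta\to0$, and also $\|\mathsf K\|\to0$.

**Step 2: make the field Lipschitz.** Let $g_R$ be $g$ clipped to $[-R,R]$, where $R=\nu^{1/16}$. Define

$$\tilde g(x)=\inf_h\{g_R(x+h)+\sqrt E\|h\|\}.$$

This function is $\sqrt E$-Lipschitz and bounded by $R$. Only $\|h\|\le\rho:=2R/\sqrt E$ matters in the infimum. With $Z_x(h)=g(x+h)-g(x)-\langle\nabla g(x),h\rangle$, we obtain

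$$0\le g_R(x)-\tilde g(x)\le2R\Big|\frac{\|\nabla g(x)\|}{\sqrt E}-1\Big|+\sup_{\|h\|\le\rho}|Z_x(h)|.$$

We have $\nabla g(x)\sim\mathsf N(0,\operatorname{diag}(v_j))$, with $\sum_jv_j=E$ and $v_j\le E/\nu$. So the first term has mean at most $CR/\sqrt\nu$.

For the second term, use the spectral representation of $g$ and the inequality

$$|e^{i\alpha}-e^{i\alpha'}-i(\alpha-\alpha')|\le|\alpha-\alpha'|\max(|\alpha|,|\alpha'|).$$

For $\|h\|,\|h'\|\le\rho$, these give

$$\mathbb E|Z_x(h)-Z_x(h')|^2\le\frac{6\rho^2E}{\nu}\sum_jv_j(h_j-h_j')^2.$$

Sudakov–Fernique comparison with a linear process bounds the expected supremum by $C\rho^2E/\sqrt\nu\le CR^2/\sqrt\nu$.

Since $|g_R-\tilde g|\le2R$, we get $\mathbb E\|g_R-\tilde g\|_\gamma^2\le CR^3/\sqrt\nu\to0$. Each $g(x)$ is standard normal and $R\to\infty$. Hence

$$\mathbb E\|g-\tilde g\|_\gamma^2\to0.\tag{D.2}$$

**Step 3: form the prior.** Put $\epsilon=H/\sqrt E$ and $f=e^{\epsilon\tilde g}/\int e^{\epsilon\tilde g}d\gamma$. Let the modes above $k$ be independent reference Gaussians, so that they carry no information. Then $\log f$ is $H$-Lipschitz and $|\log f|\le2\epsilon R\to0$. Assumption 3.2 thus holds for large $n$.

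Uniformly in $x$,

$$u:=(f-1)/\epsilon=\tilde g-\int\tilde g\,d\gamma+O(\epsilon R^2).$$

Here $\epsilon R^2\to0$ and $\mathbb E(\int g\,d\gamma)^2\le\|\mathsf K\|\to0$. With (D.2), this shows $\mathbb E\|u-g\|_\gamma^2\to0$. Lemma D.1 now gives

$$\mathfrak R_n(k)\ge(1-o(1))\frac{H^2}{2E}.$$

Since $E\sim E_n(k)$, the theorem follows. ∎

## E Remaining Proofs

### E.1 Proof of Corollary 5.3

For $\eta=\sigma\ell^{-a}$, dominated convergence gives

$$\ell^{-1}\sum_{j\le k}\mathsf h(N(\eta/\lambda_j))\to\int_0^z\mathsf h(N(\sigma x^a))\,dx.$$

Domination holds because $\mathsf h(N(u))$ has a logarithmic singularity at zero and decays exponentially at infinity. The limit is continuous and strictly decreasing in $\sigma$, from $\infty$ to $0$. So the multiplier in (3.1) satisfies $\eta\ell^a\to\sigma$, the stated root.

The function $uN(u)\{N(u)+1\}$ is bounded and decays exponentially. The same argument therefore gives $E/\ell^{a+1}\to e_a(z)$.

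Now let $z=\infty$, and write $N=N(x^a)$ and $w=N(N+1)$. Along this curve, $x^a=2y\tanh y$ and $d\mathsf h=x^a\,dw=-y\sinh^{-2}y\,dy$. Integration by parts gives

$$\int_0^\infty\mathsf h\,dx=\int x\,(-d\mathsf h)=I_a,\qquad\int_0^\infty x^aw\,dx=\frac1{a+1}\int x^{a+1}(-dw)=\frac{I_a}{a+1}.$$

Rescaling yields $\sigma=I_a^a$ and $e_a(\infty)=I_a^{-a}/(a+1)$. For $a=1$,

$$I_1=\frac12\int_0^\infty\frac{r^2}{\sinh r}\,dr=2\sum_{m\ge0}(2m+1)^{-3}=\frac74\zeta(3).$$

The last claim follows from Theorem 5.1 at cutoff $d$ and data processing, because $E_n(k)\sim E_n(d)$ when $z=\infty$. ∎

### E.2 Proof of Corollary 5.4

For the upper bound, run ridge regression on $\varphi$ with penalty $\mu$. Apply Theorem 4.2 with $f=1$ and $\Lambda=H$. Then use the finite-width comparator and (C.5) as in Appendix C.

For the lower bound, take $F=\epsilon\tilde g$ from Appendix D. The mutual information is at most $n\epsilon^2R^2/2\le n$, so (D.1) holds. With (D.2), this gives Bayes risk at least $(1-o(1))\epsilon^2$. ∎

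### E.3 Proof of Proposition 5.5

**Step 1: bound Hermite tails.** Let $u$ be a function of $b$ standard Gaussian variables, with Hölder seminorm $\Lambda$ at smoothness $\beta$. Let $u_{\ge m}$ be its part of Hermite degree at least $m$. We claim that

$$\|u_{\ge m}\|_2^2\le C\Lambda^2b^{(\beta-1)_+}m^{-\beta}.\tag{E.1}$$

This holds for $m\ge1$ if $\beta\le1$, and for $m\ge2\lceil\beta\rceil$ otherwise.

If $\beta\le1$, inf-convolution gives a function within $\Lambda m^{-\beta/2}$ of $u$ whose Lipschitz constant is $\Lambda m^{(1-\beta)/2}$. Its squared Hermite tail is at most its gradient energy divided by $m$. This proves (E.1).

If $\beta>1$, put $l=\lceil\beta\rceil-1$, and let $\xi,\xi'$ be $e^{-1/m}$-correlated standard Gaussians. Hermite expansion gives

$$\|u_{\ge m}\|_2^2\le Cm^{-l}\,\mathbb E\|\nabla^lu(\xi)-\nabla^lu(\xi')\|_F^2.$$

The squared Frobenius norm of an order-$l$ tensor is at most $b^{l-1}$ times its squared operator norm. Also $\mathbb E\|\xi-\xi'\|^2\le2b/m$. These two facts prove (E.1).

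**Step 2: prove the upper bound.** Put $\varrho=a\beta-(\beta-1)_+>0$. Let $m=2^{i_0}$ be within a factor two of $\varepsilon\ell$, for a small constant $\varepsilon$.

First average $f$ over the modes beyond $\ell^{C'}$. By (E.1) with smoothness $\beta\wedge1$ and degree one, this costs $O(\ell^{-\varrho-\beta})$ in squared norm when $C'$ is large.

Split the remaining modes into blocks $[2^i,2^{i+1})$. In block $i$, keep Hermite degrees below

$$m_i=2\lceil\beta\rceil+\big\lceil m\,2^{-(i-i_0)\varrho/\beta}(1+|i-i_0|)^{2/\beta}\big\rceil.$$

Apply (E.1) to each block conditionally on the others, with $\Lambda\le C2^{-ia\beta/2}$. The squared bias is at most $C\sum_i2^{-i\varrho}m_i^{-\beta}\le Cm^{-\varrho-\beta}$.

The logarithm of the number of retained terms is at most

$$\sum_i\log\binom{2^i+m_i}{m_i}\le C\sum_{i\le i_0}2^i(1+i_0-i)+C\sum_{i>i_0}m_i(1+i-i_0)\le Cm+C\log^2\ell.$$

For small $\varepsilon$, there are thus at most $\sqrt n$ terms. Estimating their coefficients by sample means adds variance at most $H_\beta/\sqrt n$.

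Clip the estimate to $[c_f,H_\beta]$ and normalize it. Its KL loss is at most $1/(2c_f)$ times the original squared error. Since $\varrho+\beta=a\beta+\beta\wedge1$, the upper bound follows.

**Step 3: prove the lower bound.** Let $m=\lceil c_0\ell\rceil$ and $h=\sqrt{\lambda_m}$. Take the stationary Gaussian field $g$ on the first $m$ modes whose spectral measure is uniform on $h^{-1}\{-Q,\dots,Q\}^m$.

The Gram matrix of these exponentials in $L^2(\gamma)$ has row sums at most $(\sum_{l\in\mathbb Z}e^{-l^2/2})^m\le3^m$. For a large constant $Q$, the covariance operator therefore has norm at most $(3/(2Q+1))^m\le n^{-2}$.

For $0\le j\le\lceil\beta\rceil$, consider the process $h^j\partial_e^jg(hx)$, indexed by $x\in[0,2\pi]^m$ and unit vectors $e$. Its variance is bounded, and its $L^2$ increments are at most $C(\|x-x'\|+\|e-e'\|)$. Periodicity and Dudley's bound give

$$\mathbb E\sup_x\|\nabla^jg(x)\|_{\rm op}\le Ch^{-j}\sqrt{m\log m}.$$

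On the event that all these suprema are within a large constant multiple of this bound, set $\tilde g=g$ if $\beta\ge1$. If $\beta<1$, let $\tilde g$ be $g$ clipped at a large constant. Off this event, set $\tilde g=0$. The constants can be chosen so that $u=\tilde g-\int\tilde g\,d\gamma$ satisfies $\mathbb E\|u-g\|_\gamma^2\le1/4$.

Take $\epsilon=c'h^\beta(m\log m)^{-(\beta\wedge1)/2}$. Interpolating between consecutive derivative bounds gives $\|\epsilon u\|_{\mathcal H^\beta}\le Cc'$. Hence $f=1+\epsilon u$ belongs to the class when $c'$ is small.

Lemma D.1, with $\theta=n^{-2}$ and $\pi=0$, gives $\mathfrak R_n(k)\gtrsim\epsilon^2$. This implies the stated lower bound. ∎
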